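# The Capacity of the Gradient Channel: Tight Bounds for Fast-Forwarding Convex Gradient Descent in Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated learning (FL) imitates centralized training through a channel formed by gradients. How many centralized steps can that channel carry? We answer this question for full-batch gradient descent on convex $L$-smooth losses, in the worst case over dimensions. Suppose that each round returns one global gradient and the learning rate is $1/L$. Then $\Theta(\min\{m,\sqrt{m/\varepsilon}\})$ rounds are necessary and sufficient to recover the $m$-th centralized iterate within $\varepsilon$ times the initial distance to a minimizer, for all sufficiently small $\varepsilon$. More generally, for a learning rate $\eta\le1/L$ with $\Delta=\eta Lm\ge1$, the optimal relative error after $R\le m/384$ rounds is $\Theta(\min\{1,\Delta/R^2+\sqrt\Delta/R^{3/2}\})$. Attaining the second term requires randomization. If the server runs local updates on a convex part of the loss whose remainder is convex, the same law holds with the smoothness of the remainder. Under ordinary Hessian similarity, we determine the deterministic round complexity up to one logarithm. Finally, two clients with unlimited local computation must send $\Omega(d\min\{\eta Lm,1/\varepsilon\})$ bits, once this minimum exceeds a constant and is at most the dimension $d$.**

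***Index Terms*—Federated learning, channel capacity, gradient flow, oracle complexity, communication complexity.**

## I. Introduction

Federated learning [2] trains one model on data that stay with the clients. Tan, Zhao, Li, and Xu [1] regard the exchanged gradients as a communication channel. Their benchmark is the *ideal process*, which trains on the pooled data, and they choose the numbers of local updates to minimize the *residual gap* between FL and this process.

This goal is stronger than reaching a small loss. Models with equal loss may be far apart, and early stopping and implicit regularization depend on which one is produced. However, the analysis in [1] replaces a block of updates by a multiple of its first gradient, so it covers only short horizons. It leaves open how much centralized training a given amount of communication can reproduce.

Two classical facts suggest that the answer is generous. Nesterov's method matches the loss guarantee of $m$ gradient steps with $O(\sqrt m)$ gradients [3]. On quadratics, Chebyshev approximation recovers the $m$-th iterate itself, to relative error $\varepsilon$, with $O(\sqrt{m\log(1/\varepsilon)})$ gradients [4].

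We show that general convex losses obey a different law. For full-batch descent with learning rate $1/L$, in high dimension and for small $\varepsilon$,

$$R\text{ gradients carry }\ \Theta\big(\max\{R,\ \varepsilon R^2\}\big)\ \text{ ideal steps at relative gap }\varepsilon .$$

Thus a quadratic saving is available at every fixed accuracy. Its price is polynomial in $1/\varepsilon$, and only a constant-factor saving can remain at $\varepsilon=1/m$.

Our contributions, all for smooth convex full-batch training, are the following.

- We determine the optimal residual gap up to absolute constants for every learning rate $\eta\le1/L$, when $\eta Lm\ge1$ and $R\le m/384$. The lower bound covers all randomized gradient-query protocols. The law extends to gradient flow.
- We give an algorithm, FedFF, that attains this gap and can exploit local updates at the server. A deterministic variant is optimal among deterministic protocols, up to one logarithm, under Hessian similarity.
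- We prove a lower bound on transmitted bits that places no restriction on local updates or compression.

Section II discusses earlier work and Section III fixes the model. Section IV states the results, Section V gives the algorithm, and Section VI analyzes it. Section VII proves the lower bounds, and Section VIII concludes.

## II. Related Work

Most FL theory measures the loss or the distance to an optimum. Local updates with gradient corrections appear in DANE [5] and SCAFFOLD [6]. Under Hessian similarity, Arjevani and Shamir [7] prove round lower bounds for optimization, and Kovalev et al. [8] attain them. These results do not control the distance to a prescribed centralized iterate.

### A. Simulation of Gradient Dynamics

Nochetto, Savaré, and Verdi [9] bound the error of implicit Euler steps for convex gradient flows independently of smoothness. Solving those steps by Nesterov's method leads to a cost of the form $\sqrt{\Delta/\varepsilon}+1/\varepsilon$, up to logarithms. This is the closest precursor of our upper bound. We remove the logarithm from the first term, improve the second by randomization, and treat discrete descent and local updates. Our inner solver adapts the accelerated extragradient methods of [10] and [8].

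For Lipschitz differential equations on a fixed horizon, the optimal randomized error is $R^{-3/2}$ [11]. That theory does not give the dependence on the horizon. Our randomized steps combine a control variate [12] with Bernoulli corrections similar to those of [13]. Parallel-in-time methods [14], [15], [16] reduce latency but still process every step, whereas we count all gradient evaluations.

### B. Lower Bounds

Smoothed maxima of affine functions [17] and random hidden directions [18] are standard tools for optimization lower bounds. Their usual form gives only $\Omega(\sqrt m)$ here. Our additional ingredient is a *clock coordinate*, which makes gradient descent solve many hard problems in succession and retain their answers. Our bit bound embeds table lookups, whose communication cost is classical [19]. To our knowledge, the joint dependence on horizon and accuracy was not previously determined.

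## III. Preliminary

### A. The Ideal Process and the Channel

Let $F$ be the weighted average of the client losses, and put $f=\eta F$. The ideal process is

$$w_{t+1}=w_t-g_t,\qquad g_t=\nabla f(w_t).$$

*Assumption 1 (Convexity):* The function $f:\mathbb R^d\to\mathbb R$ is convex and $1$-smooth. It has a minimizer $w^*$ with $\|w_0-w^*\|\le D$.

The server, which may be a designated client, knows a local loss $h$. Write $\varphi=f-h$.

*Assumption 2 (Similarity):* The gradient $\nabla\varphi$ is $\delta$-Lipschitz, where $0<\delta\le1$.

*Assumption 3 (Convex Split):* Both $h$ and $\varphi$ are convex.

A server without data has $h=0$, and Assumptions 2 and 3 then hold with $\delta=\eta L$, however heterogeneous the clients are. We put $\Delta=\delta m$.

In a *round*, the server chooses one point $x$ and receives $f(x)$ and $\nabla f(x)$. Computation between rounds is free, including local updates and exact minimization involving $h$. A protocol may be adaptive and randomized. If it outputs $\hat w$, its *residual gap* is

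$$\big(\mathbb E\|\hat w-w_m\|^2\big)^{1/2}/D .$$

Let $\mathrm{Gap}(R)$ be the smallest gap that an $R$-round protocol can guarantee over all dimensions and all instances satisfying Assumptions 1–3. Throughout, constants in $O$, $\Omega$, and $\Theta$ are absolute.

### B. Convex Analysis

A convex $\beta$-smooth function $u$ satisfies [3]

$$u(x)-u(y)-\langle\nabla u(y),x-y\rangle\ge\frac1{2\beta}\|\nabla u(x)-\nabla u(y)\|^2. \tag{1}$$

Consequently, $x\mapsto x-\nabla f(x)$ is nonexpansive.

With $f^*$ the convex conjugate, define $\Gamma(x,p)=f(x)+f^*(p)-\langle p,x\rangle\ge0$. This is convex in $p$, and $\Gamma(x,\nabla f(y))$ is the left side of (1) for $u=f$. Adding $\Gamma(x,p')\ge0$ and $\Gamma(x',p)\ge0$ gives

$$\langle p-p',x-x'\rangle\ge-\Gamma(x,p)-\Gamma(x',p'). \tag{2}$$

The *$\beta$-envelope* of a closed proper convex function $\Psi$ is $\min_q\{\Psi(q)+\frac\beta2\|x-q\|^2\}$. It is convex and $\beta$-smooth, with the same minimizers as $\Psi$. The minimizing $q$ is the *proximal point* of $x$, and the gradient at $x$ is $\beta(x-q)\in\partial\Psi(q)$. The map $x\mapsto q$ is nonexpansive and fixes the minimizers.

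## IV. The Residual Gap Determines the Channel Capacity

### A. Main Results

*Theorem 1 (Capacity Law):* If $\Delta\ge1$ and $1\le R\le m/384$, then

$$\mathrm{Gap}(R)=\Theta\left(\min\left\{1,\ \frac{\Delta}{R^2}+\frac{\sqrt\Delta}{R^{3/2}}\right\}\right).$$

The lower bound holds already for $h=0$. The upper bound is attained deterministically when $\delta>1/18$.

Below, $\varepsilon_0>0$ is a sufficiently small absolute constant. Since $m$ rounds give $w_m$ exactly, Theorem 1 has the following consequence.

*Corollary 1:* Let $h=0$, $\eta=1/L$, and $\varepsilon\le\varepsilon_0$. The optimal number of rounds for gap $\varepsilon$ is $\Theta(\min\{m,\sqrt{m/\varepsilon}\})$, with or without randomization.

*Corollary 2 (Gradient Flow):* For convex $L$-smooth $F$ with a minimizer within distance $D$, and $LT\ge1$, the optimal gap for the solution of $\dot w=-\nabla F(w)$ at time $T$ is given by Theorem 1 with $\Delta=LT$, for every $R\ge1$.

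*Proof:* Take $h=0$ and $\eta=T/m$. The standard Euler error bound is $C(LT)D/m$, uniformly in $F$ and $d$. Let $m\to\infty$. ■

*Theorem 2 (Deterministic Protocols):* Suppose only Assumptions 1 and 2, with $\Delta\ge1$ and $\varepsilon\le\varepsilon_0$. A deterministic protocol attains gap $\varepsilon$ in

$$O\big(\sqrt{\Delta/\varepsilon}+\varepsilon^{-1}\log(1/\varepsilon)\big)$$

rounds. Every deterministic protocol needs $\Omega(\min\{m,\sqrt{\Delta/\varepsilon}+1/\varepsilon\})$ rounds, even for $h=0$.

The last result drops the gradient-query model. Each client knows its entire loss and may send arbitrary messages.

*Theorem 3 (Arbitrary Local Computation):* There is an absolute constant $C$ with the following property. Let $\eta\le1/L$ and $n_0=\min\{\eta Lm,1/\varepsilon\}$, and suppose $d\ge n_0\ge C$. Consider two equally weighted clients with convex $L$-smooth losses, and a server without data. Every randomized protocol that guarantees gap $\varepsilon$ under Assumption 1 sends $\Omega(dn_0)$ bits in the worst case.

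For $\eta=1/L$ and $\varepsilon\le1/m$, this is $\Omega(d)$ bits per ideal step. Up to the number of bits per coordinate, it is the cost of synchronizing after every step.

### B. Regularity of the Ideal Process

The upper bounds rest on one observation: the gradient cannot change much unless its norm drops. Put $b_t=\|g_t\|^2$ and $\bar g_{s,t}=(w_s-w_t)/(t-s)$.

*Lemma 1:* Under Assumption 1, $\|w_t-w^*\|\le D$, the sequence $b_t$ is nonincreasing, and

$$\sum_{t\ge0}(2t+1)b_t\le D^2. \tag{3}$$

In particular, $b_t\le D^2/(t+1)^2$. For $s<t$, both $\Gamma(w_t,g_s)$ and $\Gamma(w_t,\bar g_{s,t})$ are at most $(t-s)(b_s-b_t)$, and

$$\|g_s-\bar g_{s,t}\|^2\le2(b_s-b_t). \tag{4}$$

*Proof:* Nonexpansiveness gives the first two claims. By (1),

$$f(w_t)-f(w_{t+1})\ge\tfrac12(b_t+b_{t+1}),$$

$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-2\big(f(w_t)-f(w^*)\big).$$

The first inequality gives $2(f(w_t)-f(w^*))\ge b_t+2\sum_{r>t}b_r$. Summing the second then proves (3). Next,

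$$(t-s)b_t\le f(w_s)-f(w_t)\le\langle g_s,w_s-w_t\rangle\le(t-s)b_s .$$

The difference of the two middle terms is $\Gamma(w_t,g_s)$. Applying this bound to $g_s,\dots,g_{t-1}$ and averaging bounds $\Gamma(w_t,\bar g_{s,t})$. Finally, $\langle g_s,\bar g_{s,t}\rangle\ge b_t$ and $\|\bar g_{s,t}\|^2\le b_s$ give (4). ■

## V. FedFF: Proposed Algorithm for Fast-Forwarding

Fix $0<\theta\le1/5$. Divide time into blocks $[t_k,t_{k+1})$ of length $\tau_k$, where $t_0=0$, $t_1=\lceil\theta^2/\delta\rceil$, and

$$\tau_k=\lceil\sigma(t_k)\rceil\quad(k\ge1),\qquad\sigma(t)=\max\{\theta t,\ (\theta^2t^2/\delta)^{1/3}\}.$$

We have $\sigma(t)\le t$ for $t\ge t_1$, and $\sigma(2t)\le2\sigma(t)$. Hence $\tau_1\le\tau_0$ and

$$t_{k+1}\le2t_k,\qquad\tau_k\le\tau_{k+1}\le2\tau_k\qquad(k\ge1). \tag{5}$$

A block is *explicit* if $\tau_k=1$ or $\delta\tau_k\le1/9$, and *implicit* otherwise. Blocks 0 and 1 are explicit, and all explicit blocks precede all implicit ones.

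**Algorithm 1** FedFF

Set $a_0=w_0$ and $p=0$. For each $k$ with $t_k<m$, do the following.

- **Explicit block.** Draw $S$ uniformly from block $k-1$, with $S=0$ if $k=0$. Obtain $c=\nabla\varphi(a_S)$. For each $t$ in the block, draw an independent $\xi_t\sim\mathrm{Bernoulli}(1/\tau_k)$ and set
$$a_{t+1}=a_t-\nabla h(a_t)-c-\tau_k\xi_t\big(\nabla\varphi(a_t)-c\big).$$
This local update needs a round only when $\xi_t=1$.
- **Implicit block.** Replace $p$ by the output of Algorithm 2 on $(a_{t_k},\tau_k,p)$. Set $a_t=a_{t_k}$ inside the block, and $a_{t_{k+1}}=a_{t_k}-\tau_kp$.

Output $a_m$.

**Algorithm 2** Inexact Implicit Step on $(a,\tau,p^-)$

Set $N=\lceil16\sqrt{\delta\tau}\rceil$, $\alpha_i=i/(2\delta)$, and $A_i=\sum_{j\le i}\alpha_j=i(i+1)/(4\delta)$. Put

$$x_0=z_0=a-\tau p^-,\qquad\psi_0(z)=\tfrac12\|z-z_0\|^2,\qquad\chi(z)=\tfrac1{2\tau}\|z-a\|^2.$$

For $i=1,\dots,N$, with $M_i(z)=(A_{i-1}x_{i-1}+\alpha_iz)/A_i$:

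1. Query $y_i=M_i(z_{i-1})$.
2. Locally find the minimizer $\tilde z_i$ of $\psi_{i-1}(z)+\alpha_i\chi(z)+A_ih(M_i(z))+\alpha_i\langle\nabla\varphi(y_i),z\rangle$.
3. Query $x_i=M_i(\tilde z_i)$.
4. Set $\psi_i(z)=\psi_{i-1}(z)+\alpha_i[f(x_i)+\langle\nabla f(x_i),z-x_i\rangle+\chi(z)]$ and $z_i=\arg\min\psi_i$.

Output $p=\sum_i\alpha_i\nabla f(x_i)/A_N$.

The problem in step 2 is strongly convex even without Assumption 3, because $h+\frac\delta2\|\cdot\|^2$ is convex and $\delta\alpha_i^2\le A_i$.

## VI. Convergence Analysis

Write $e_t=a_t-w_t$ and $V_k=b_{t_{k-1}}-b_{t_{k+1}}$. Each time lies in at most two of the intervals $[t_{k-1},t_{k+1})$. By (5), summation by parts, and (3),

$$\sum_{k\ge2}t_k^2V_k\le8\sum_{r\ge0}(r+1)^2(b_r-b_{r+1})\le8D^2. \tag{6}$$

*Lemma 2 (Explicit Blocks):* Under Assumptions 1–3, at every time $t$ up to the end of the explicit blocks,

$$\mathbb E\|e_t\|^2\le96\theta^4D^2+96\theta^2\sum_{k\ge2\text{ explicit}}t_k^2V_k .$$

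*Proof:* Put $X_t=\langle\nabla f(a_t)-g_t,e_t\rangle$. By (1), $X_t\ge\|\nabla f(a_t)-g_t\|^2$. The update is conditionally unbiased, so in block $k$,

$$\mathbb E\|e_{t+1}\|^2\le\mathbb E\|e_t\|^2-\mathbb EX_t+(\tau_k-1)\,\mathbb E\|\nabla\varphi(a_t)-\nabla\varphi(a_S)\|^2. \tag{7}$$

Assumption 3 and (1) give $\|\nabla\varphi(a_t)-\nabla\varphi(w_t)\|^2\le\delta X_t$. Therefore

$$\|\nabla\varphi(a_t)-\nabla\varphi(a_S)\|^2\le3\delta X_t+3\delta X_S+3\|\nabla\varphi(w_t)-\nabla\varphi(w_S)\|^2. \tag{8}$$

Only blocks with $\tau_k\ge2$ contribute, and they have $\delta\tau_k\le1/9$. The index $S$ is independent of the iterates of block $k-1$. When (7) is summed, each $\mathbb EX_t$ thus receives a coefficient of at most $1/3$ from its own block and $2/3$ from the next. The term $-\mathbb EX_t$ cancels both.

It remains to sum the last term of (8). For $k\le1$, we have $\tau_k\le2\theta^2/\delta$ and $\|w_t-w_S\|\le2D$, so the block contributes at most $48\theta^4D^2$. For $k\ge2$, use (1) for $\varphi$, the convexity of $h$, and Lemma 1:

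$$\|\nabla\varphi(w_t)-\nabla\varphi(w_S)\|^2\le2\delta\,\Gamma(w_t,g_S)\le4\delta\tau_kV_k .$$

The block contributes at most $12\delta\tau_k^3V_k$. Since $\tau_k\le2\sigma(t_k)$ and $\delta\tau_k\le1/9$, both branches of $\sigma$ give $\delta\tau_k^3\le8\theta^2t_k^2$. ■

*Lemma 3 (Inner Solver):* Under Assumptions 1 and 2, the output of Algorithm 2 satisfies, with $a^+=a-\tau p$,

$$\Gamma(x_N,p)+\frac{\|x_N-a^+\|^2}{2\tau}\le\frac\tau{128}\|p-p^-\|^2 .$$

*Proof:* We show by induction that $\min\psi_i\ge A_i(f+\chi)(x_i)$, which holds for $i=0$. Step 2 gives $\nabla\psi_i(\tilde z_i)=\alpha_i(\nabla\varphi(x_i)-\nabla\varphi(y_i))$. Its norm is at most $(\delta\alpha_i^2/A_i)\|\tilde z_i-z_{i-1}\|\le\|\tilde z_i-z_{i-1}\|$. Every $\psi_i$ is $1$-strongly convex, so

$$\begin{aligned}\min\psi_i&\ge\psi_i(\tilde z_i)-\tfrac12\|\tilde z_i-z_{i-1}\|^2\\&\ge\min\psi_{i-1}+\alpha_i\big[f(x_i)+\langle\nabla f(x_i),\tilde z_i-x_i\rangle+\chi(\tilde z_i)\big].\end{aligned}$$

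Insert the induction hypothesis and $f(x_{i-1})\ge f(x_i)+\langle\nabla f(x_i),x_{i-1}-x_i\rangle$. The inner products cancel, and the convexity of $\chi$ completes the induction.

On the other hand, the convexity of $f^*$ gives

$$\psi_N(a^+)\le\tfrac{\tau^2}2\|p-p^-\|^2+A_N\big[\langle p,a^+\rangle-f^*(p)+\chi(a^+)\big].$$

Combine the two bounds. The claim follows because $a^+$ minimizes the quadratic $\chi+\langle p,\cdot\rangle$ and $A_N\ge64\tau$. ■

*Lemma 4 (Implicit Blocks):* Suppose Assumptions 1 and 2 and (5). If $j\ge1$ is the first implicit block, then for $k\ge j$,

$$\|e_{t_{k+1}}\|^2\le\|e_{t_j}\|^2+3\tau_j^2b_{t_j}+5\sum_{i=j+1}^k\tau_i^2V_i .$$

*Proof:* In block $i$, let $p_i$ and $x$ be the output and the point $x_N$ of Algorithm 2. Put $\bar g_i=\bar g_{t_i,t_{i+1}}$ and $Y_i=\tau_i^2\|p_i-\bar g_i\|^2$. Then

$$\|e_{t_{i+1}}\|^2=\|e_{t_i}\|^2-Y_i-2\tau_i\langle p_i-\bar g_i,e_{t_{i+1}}\rangle .$$

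Split $e_{t_{i+1}}=(x-w_{t_{i+1}})+(a_{t_{i+1}}-x)$. By (2) and Young's inequality, the last term is at most

$$2\tau_i\Gamma(w_{t_{i+1}},\bar g_i)+2\tau_i\Gamma(x,p_i)+\tfrac12Y_i+2\|a_{t_{i+1}}-x\|^2 .$$

Lemmas 1 and 3 now give

$$\|e_{t_{i+1}}\|^2\le\|e_{t_i}\|^2-\tfrac12Y_i+2\tau_i^2(b_{t_i}-b_{t_{i+1}})+\tfrac1{32}\tau_i^2\|p_i-p_{i-1}\|^2. \tag{9}$$

For $i=j$ we have $p_{j-1}=0$, so the last term is at most $(Y_j+\tau_j^2b_{t_j})/16$. For $i>j$,

$$\bar g_i-\bar g_{i-1}=\frac{\tau_{i-1}+\tau_i}{\tau_i}\big(\bar g_{t_{i-1},t_{i+1}}-\bar g_{i-1}\big).$$

Comparing both averages with $g_{t_{i-1}}$ through (4) gives $\|\bar g_i-\bar g_{i-1}\|^2\le32V_i$. Hence the last term of (9) is at most $(3Y_i+12Y_{i-1})/32+3\tau_i^2V_i$. Sum (9) and use $15/32<1/2$. ■

*Proof of the Upper Bound in Theorem 1:* An implicit block has $\tau_k\le2\sigma(t_k)$ and $\delta\sigma(t_k)>1/18$, so $\tau_k^2\le72\theta^2t_k^2$. Lemmas 2 and 4, with (6), give $\mathbb E\|e_t\|^2\le3100\theta^2D^2$ in explicit blocks and at block boundaries. Inside an implicit block, $w_t$ moves by at most $\tau_k\sqrt{b_{t_k}}\le9\theta D$. The gap is therefore at most $65\theta$.

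By (5), $\int dt/\sigma(t)\ge1/2$ over each block $k\ge1$. Thus the number of blocks is at most

$$1+2\int_0^{2m}(\delta/\theta^2)^{1/3}t^{-2/3}\,dt=1+6(2\Delta/\theta^2)^{1/3}.$$

An explicit block costs two rounds in expectation, and an implicit block at most $2+32\sqrt{\delta\tau_k}$. Since $\tau_k\ge\theta t_k$,

$$\sum_{k\ge1}\sqrt{\delta\tau_k}\le\sqrt{2\delta/\theta}\int_0^{2m}t^{-1/2}\,dt=4\sqrt{\Delta/\theta}. \tag{10}$$

To obtain a fixed budget, draw all $\xi_t$ in advance, conditioned on their sum being at most twice its mean. This event has probability at least $1/2$, so the mean squared error at most doubles. With $\theta=\varepsilon/100$, the gap is at most $\varepsilon\le1$ after $O(\sqrt{\Delta/\varepsilon}+(\Delta/\varepsilon^2)^{1/3})$ rounds. Solve for $\varepsilon$, and note that the output $w_0$ always has gap at most 2.

If $\delta>1/18$, every explicit block is one exact gradient step, so no randomness is needed. ■

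*Proof of the Upper Bound in Theorem 2:* Use $t_1=\lceil\theta/\delta\rceil$ and $\sigma(t)=\theta t$. Then (5), (6), and (10) remain valid. Run block 0 with all $\xi_t=0$. There $e_1=0$ and $\|e_{t+1}\|\le(1+\delta)\|e_t\|+2\delta D$, so $\|e_t\|\le2(\exp\theta-1)D$.

Afterwards, take an exact gradient step when $\tau_k=1$, and an implicit step otherwise. Exact steps do not increase the error, and implicit blocks have $\tau_k\le2\theta t_k$. Lemma 4 gives gap $O(\theta)$ as above.

There are $O(\theta^{-1}\log(2\Delta/\theta))$ blocks. Add (10), and use $\theta^{-1}\log(\Delta\theta)\le\sqrt{\Delta/\theta}$. ■

## VII. The Necessity of Communication

In this section, $w_0=0$, $h=0$, and $D=2$. Other values of $D$ follow by scaling.

### A. A Clock Inside a Convex Loss

Fix a unit vector $u_0$ and write $s=\langle u_0,x\rangle$. For an integer $3\le n\le m$, put

$$E=\frac1{8mn^2},\qquad\ell_i(s)=\frac{(s-2)^2}{8m}-E(ns-i)^2\quad(0\le i\le n).$$

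Each $\ell_i$ is affine, with slope $-(2-i/n)/(4m)$, and it is the largest one near $s=i/n$.

Take finitely many *pieces* $\ell_{i(\alpha)}(s)+o_\alpha(x)$, where $o_\alpha$ is affine, does not depend on $s$, and has $o_\alpha(0)\le0$. We call $i(\alpha)$ the *group* of piece $\alpha$. Let $\Psi$ be the maximum of $0$ and all pieces on the ball $\|x\|\le5$, and $+\infty$ outside. Let $f$ be its $\delta$-envelope. Then $w^*=2u_0$ is a minimizer.

A piece is *active* at $x$ if it attains the maximum at the proximal point of $x$. The proximal point $q_t$ of $w_t$ satisfies $\|q_t-w^*\|\le2$, so it is interior to the ball. Thus $g_t$ is a combination of gradients of active pieces, with weights $\lambda_\alpha\ge0$ of sum at most one. The sum is one when $\Psi(q_t)>0$.

*Lemma 5 (Clock):* Let $\Delta\ge1$ and $T<m$. Suppose that for every $t\le T$, all $o_\alpha(q_t)\le0$ and every group has a piece with $o_\alpha(q_t)\ge-3.5E$. Then $\Psi(q_t)>0$ at these steps, and each group is active in at most $25m/n$ of them.

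*Proof:* Let $s_t$ and $s'$ be the clock coordinates of $w_t$ and $q_t$. The slopes give $0\le s_t\le1/2$ and $s_t\le s'\le s_t+1/(2\Delta)\le1$. The group nearest to $ns'$ has a piece of value at least $(s'-2)^2/(8m)-3.75E>0$. Consequently $\Psi(q_t)>0$, and every active group $i$ has $|ns'-i|<2$.

If group $i$ is active, all active groups differ from $i$ by less than 4. Hence $s'-s_t$ is within $1/n$ of $(2-i/n)/(4\Delta)$. So $s_t$ lies in an interval of length $6/n$ that depends only on $i$. The clock advances by at least $1/(4m)$ per step, which allows at most $24m/n+1$ such steps. ■

### B. Randomized Protocols

*Proposition 1:* Let $\Delta\ge1$, $3\le n\le m$, and $k\ge1$, where $k=1$ or $k^2n\le\Delta$. Put $\rho=\min\{1,\Delta/(k^2n)\}$. If $R\le kn/384$, then $\mathrm{Gap}(R)=\Omega(\sqrt\rho/n)$.

*Proof:* For $0\le i\le n$ and $0\le j<k$, let $u_{ij}$ be a uniformly random orthonormal family orthogonal to $u_0$. Give group $i$ the $k$ pieces

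$$o_{ij}(x)=-\frac jkE-G\langle u_{ij},x\rangle,\qquad G^2=\frac{\rho Ekn}{32m}.$$

Note that $G^2/\delta\le E/(32k)$.

*1) The ideal process uses many directions.* Write $w_{t,\alpha}=\langle u_\alpha,w_t\rangle$, and similarly for $q_t$. Then

$$w_{t+1,\alpha}=w_{t,\alpha}+\lambda_\alpha G\ \le\ w_{t,\alpha}+\lambda_\alpha G/\delta=q_{t,\alpha}.$$

We prove $0\le Gw_{t,\alpha}\le3E$ by induction. If it holds through time $t$, then Lemma 5 applies through step $t$. Inactive coordinates do not change. If $\alpha$ is active, then $Gq_{t,\alpha}\le Gq_{t,\alpha'}+E$ for every $\alpha'$ in its group. Averaging over the group gives

$$Gq_{t,\alpha}\le E+\frac{G^2}k\Big(\frac{25m}n+\frac1\delta\Big)\le3E,$$

which completes the induction. It follows that

$$\sum_\alpha w_{m,\alpha}=Gm,\qquad0\le w_{m,\alpha}\le\frac{96Gm}{kn}. \tag{11}$$

For $\rho=1$, the upper bound equals $3E/G$. For $k=1$, it follows directly from Lemma 5.

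*2) Unseen directions are almost orthogonal to the queries.* Fix the coins of the protocol, and treat its output as query $R+1$. Fix index sets $\emptyset=\mathcal A_0\subseteq\dots\subseteq\mathcal A_R$. Consider the fictitious run that answers query $r$ after deleting all pieces outside $\mathcal A_r$ from $\Psi$. (Extend the protocol arbitrarily to inconsistent answers.)

Its query $r$ depends only on the vectors indexed by $\mathcal A_{r-1}$. Given these, each other $u_\alpha$ is uniform on a sphere whose dimension tends to infinity with $d$. For any fixed $\zeta>0$, this query $x$ therefore satisfies

$$|\langle u_\alpha,x\rangle|\le\zeta\|x\|\qquad(\alpha\notin\mathcal A_{r-1}) \tag{12}$$

with probability tending to one. The number of set sequences does not depend on $d$. For large $d$, (12) holds in all fictitious runs simultaneously with probability at least $3/4$. We work on this event.

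Now let $\mathcal A_r$ consist of the pieces active at any of the first $r$ actual queries. Deleting inactive pieces changes neither the proximal point nor the value. The actual run is thus one of the fictitious runs, and (12) applies to it.

*3) A query reveals at most two directions.* Let $q$ be the proximal point of a query $x$, and let $J$ bound the gradient norms of the pieces. For a multiplier $\nu\ge0$ of the ball constraint,

$$(1+\nu)q=x-\delta^{-1}\sum_\alpha\lambda_\alpha\nabla(\ell_{i(\alpha)}+o_\alpha).$$

Hence $\|x\|/(1+\nu)\le5+J/\delta$. With $\zeta'=\zeta(5+J/\delta)$, every unseen direction has

$$-\zeta'\le\langle u_\alpha,q\rangle\le G/\delta+\zeta'.$$

Choose $\zeta$ so that $2G\zeta'\le E/(2k)$. Two unseen active pieces $(i,j)$ and $(i',j')$ have equal values at $q$. With $s'=\langle u_0,q\rangle$, this forces

$$\big|(ns'-i)^2-(ns'-i')^2+(j-j')/k\big|<1/k .$$

If $i=i'$, then $j=j'$. If $i\ne i'$ lie on the same side of $ns'$, the squares differ by at least one, which is impossible. Thus $|\mathcal A_R|\le2R$.

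*4) The output misses half of the mass.* By (11) and $R\le kn/384$, the coordinates of $w_m$ outside $\mathcal A_R$ sum to at least $Gm/2$. There are at most $2kn$ of them, so their Euclidean norm is at least

$$\frac{Gm}{2\sqrt{2kn}}=\frac{\sqrt\rho}{32\sqrt2\,n}.$$

If $\|\hat w\|>5$, the error exceeds one, because $\|w_m\|\le4$. Otherwise, (12) bounds each of these coordinates of $\hat w$ by $5\zeta$. For small $\zeta$, the error is at least $\sqrt\rho/(50n)$. Averaging over the coins and the random family yields a fixed hard instance. ■

*Proof of the Lower Bound in Theorem 1:* Put $N=384R\le m$. If $N\ge\Delta/4$, take $k=1$ and $n=N$. This gives $\Omega(\sqrt\Delta/R^{3/2})$, which dominates $\Delta/R^2$ up to a constant.

Otherwise, take $n=\lceil4N^2/\Delta\rceil+2\le\Delta$ and $k=\lfloor\sqrt{\Delta/n}\rfloor$. Then $kn\ge\sqrt{\Delta n}/2\ge N$ and $\rho=1$. This gives $\Omega(\min\{1,\Delta/R^2\})$, and here $\sqrt\Delta/R^{3/2}\le\Delta/R^2$. ■

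### C. Deterministic Protocols

*Proof of the Lower Bound in Theorem 2:* By Theorem 1, it suffices to show that the gap is $\Omega(1/R)$ when $R\le m/384$. Take $n=100R$ and $d\ge R+3$, with one piece per group and all $o_i=0$. Run the protocol. At most two groups are active at each query, so at most $2R$ groups are seen.

Choose a unit vector $u$ orthogonal to $u_0$, to all queries, and to the output. For every unseen group, change $o_i$ to $-G\langle u,x\rangle$, where $G^2=E/m$. The proximal points of the queries are orthogonal to $u$, and the changed pieces remain inactive there. So all answers, and the output, stay the same.

Along the new ideal process, $0\le G\langle u,q_t\rangle\le G^2(m+1/\delta)\le2E$. By Lemma 5, the seen groups receive total weight at most $50Rm/n=m/2$. Therefore $\langle u,w_m-\hat w\rangle\ge Gm/2=1/(4\sqrt2\,n)$. ■

### D. Arbitrary Local Updates

*Proof of Theorem 3:* Put $\beta=\eta L$ and $K=1000$. Let $n$ be the largest multiple of 8 that is at most $n_0/(4K^2)$. For large $C$, we have $n\ge8$ and $n=\Omega(n_0)$. Write

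$$x=(s,v,y)\in\mathbb R\times\mathbb R^{d-n-2}\times\mathbb R^{n+1}.$$

Fix a set $\mathcal C$ of $M=\exp(\Omega(d))$ unit vectors in the $v$-space with pairwise inner products at most $1/2$. Normalized random sign vectors provide one, by Hoeffding's inequality.

Client 1 holds addresses $c_0,\dots,c_n\in\mathcal C$. Client 2 holds a table of signs $\omega_{i,c}\in\{\pm1\}$. Set

$$\tau=\frac mn,\quad\lambda=\frac K\tau,\quad G^2=\frac{2E}\tau,\quad H^2=\frac E{K^3\tau},\quad r=\frac G{2\lambda},$$

so that $Gr=E/K$ and $\beta\tau\ge4K^2$. Define

$$\Psi_1=\max\Big\{0,\ \max_i\big[\ell_i(s)-G\langle c_i,v\rangle\big]\Big\},$$

$$\Psi_2=\max\Big\{0,\ \max_{i,c}\big[\ell_i(s)+\tfrac GK\langle c,v\rangle-H\omega_{i,c}y_i\big]\Big\}.$$

Let $f_1$ be the $(\beta/2)$-envelope of $\Psi_1$ plus $\lambda\|v\|^2$, and let $f_2$ be the $(\beta/2)$-envelope of $\Psi_2$. Both are convex and $\beta$-smooth, and the client losses are $f_1/\eta$ and $f_2/\eta$. The point $(2,0,0)$ minimizes $f=(f_1+f_2)/2$.

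*1) The clock selects one group at a time.* The update of $v$ is

$$v_{t+1}=(1-\lambda)v_t+\lambda r(\bar c-\bar c'/K), \tag{13}$$

where $\bar c$ and $\bar c'$ are combinations of the two clients' active codewords, with nonnegative weights of sum at most one. Thus $\|v_t\|\le(1+1/K)r$. Passing to either proximal point changes $ns$ by at most $1/K$, $v$ by at most $r/K$, and each $y_i$ by at most $H\tau$. Its clock coordinate $s'$ lies in $[0,1]$.

Suppose that $|y_i|\le3H\tau$ so far, for all $i$. At the proximal points, every piece then differs from its $\ell_i$ by at most $2E/K$. Comparison with the nearest group shows that both maxima are positive, and that an active group has $(ns'-i)^2\le1/4+4/K$. Hence

$$|ns_t-i|\le1/2+5/K. \tag{14}$$

At each step, $ns_t$ increases by between $1/(4\tau)$ and $1/(2\tau)$. So group $i$ is active for at most $5\tau$ steps, each changing $y_i$ by at most $H/2$. This maintains $|y_i|\le3H\tau$.

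*2) The ideal process performs table lookups.* Fix $1\le i\le N:=n/8$. Since $s_m\ge1/4$, the clock crosses the whole window (14). While $|ns_t-i|<1/2-5/K$, only group $i$ is active, so $\bar c=c_i$. After $\lceil5/\lambda\rceil$ such steps, (13) shows that the proximal point of client 2 satisfies

$$\|v'/r-c_i\|\le3\exp(-5)+2/K<0.1 .$$

The $v$-term of piece $(i,c_i)$ then exceeds that of every other piece in its group by at least $0.3E/K^2$. The $y$-terms differ by at most $8E/K^3$. So $(i,c_i)$ is the only active piece of client 2.

This holds for at least $1.9\tau$ steps, and the window (14) contains at most $0.1\tau$ other steps. At time $m$, therefore,

$$\omega_{i,c_i}\,y_i\ge H\tau/2=(32K^3n^3)^{-1/2}.$$

A protocol with gap $\varepsilon$ has mean squared error at most $4\varepsilon^2$. Reading the signs of its output recovers $\omega_{1,c_1},\dots,\omega_{N,c_N}$ with at most $128K^3\varepsilon^2n^3\le N/8$ expected mistakes.

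*3) The lookups need many bits.* Draw all addresses and signs independently and uniformly. Fix the coins so that the bound on mistakes still holds, and suppose that at most $B$ bits are sent. Given the transcript, the inputs of the two clients remain independent. Let $\mu_i$ be the conditional law of $c_i$, and $\bar\omega_{i,c}$ the conditional mean of $\omega_{i,c}$. Then

$$\tfrac34N\le\mathbb E\sum_{i=1}^N\sum_c\mu_i(c)\,|\bar\omega_{i,c}|. \tag{15}$$

Let $I_i$ be the relative entropy of $\mu_i$ from the uniform law, in nats. Superadditivity of mutual information for independent inputs, with Pinsker's inequality, gives $\mathbb E\sum_iI_i\le B$ and $\mathbb E\sum_{i,c}\bar\omega_{i,c}^2\le2B$.

By Cauchy–Schwarz, the terms with $\mu_i(c)\le M^{-1/2}$ contribute at most $M^{-1/4}\sqrt{2BN}$ to (15). The remaining codewords have uniform probability at most $M^{-1/2}$. By data processing, their $\mu_i$-probability is at most $2(I_i+1)/\ln M$. Thus

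$$\tfrac34N\le M^{-1/4}\sqrt{2BN}+\frac{2(B+N)}{\ln M}.$$

For large $M$, this fails whenever $B\le N\ln M/8$. Hence $B=\Omega(N\ln M)=\Omega(dn_0)$. ■

## VIII. Conclusion

Measuring the gradient channel by the centralized steps that it reproduces gives it a capacity that can be determined up to constants. For smooth convex full-batch training in high dimension, with $\eta=1/L$ and small $\varepsilon$, $R$ gradients carry $\Theta(\max\{R,\varepsilon R^2\})$ steps at gap $\varepsilon$. At gap $1/m$, even unrestricted local updates need $\Omega(d)$ bits per step.

Several questions remain open. We have not closed the logarithm in Theorem 2, or determined the randomized gap under Assumption 2 without Assumption 3. We have no matching upper bound for Theorem 3 when $\varepsilon\gg1/m$. Mini-batch noise and nonconvex losses are outside these results.

## References

[1] Q. Tan, Y. Zhao, Q. Li, and K. Xu, "Expediting federated learning on non-IID data by maximizing communication channel utilization," *IEEE Trans. Netw.*, 2025, doi: 10.1109/TON.2025.3565822.

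[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed. Springer, 2018.

[4] S. Sachdeva and N. K. Vishnoi, "Faster algorithms via approximation theory," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

[5] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," in *Proc. ICML*, 2014.

[6] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," in *Proc. ICML*, 2020.

[7] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[8] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari, "Optimal gradient sliding and its application to optimal distributed optimization under similarity," in *Proc. NeurIPS*, 2022.

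[9] R. H. Nochetto, G. Savaré, and C. Verdi, "A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations," *Commun. Pure Appl. Math.*, vol. 53, 2000.

[10] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM J. Optim.*, vol. 23, 2013.

[11] S. Heinrich and B. Milla, "The randomized complexity of initial value problems," *J. Complexity*, vol. 24, 2008.

[12] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *Proc. NeurIPS*, 2013.

[13] S. Kandasamy and D. Nagaraj, "The Poisson midpoint method for Langevin dynamics: Provably efficient discretization for diffusion models," in *Proc. NeurIPS*, 2024.

[14] S. Maleki, M. Musuvathi, and T. Mytkowicz, "Parallel stochastic gradient descent with sound combiners," 2017, *arXiv:1705.08030*.

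[15] X. Gonzalez, L. Kozachkov, D. M. Zoltowski, K. L. Clarkson, and S. Linderman, "Predictability enables parallelization of nonlinear state space models," 2025, *arXiv:2508.16817*.

[16] G. H. M. Araújo, O. A. Krzysik, and H. De Sterck, "Parallel-in-iteration optimization using multigrid reduction-in-time," 2026, *arXiv:2603.20879*.

[17] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, 2015.

[18] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[19] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, "On data structures and asymmetric communication complexity," *J. Comput. Syst. Sci.*, vol. 57, 1998.
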